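# Stochastic Search with a Ranking Oracle: Optimal Exponents via Persistent Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy pairwise comparisons are needed to reach $\mathbb{E}\|\nabla f\|\le\varepsilon$ for a smooth, lower bounded, non-convex function $f:\mathbb{R}^d\to\mathbb{R}$. The oracle satisfies a power-type margin condition with known constants and order $p\ge1$, and no link function is assumed to exist. In this model, Monotonic Stochastic Search (MSS) uses $\mathcal{O}(d^{2p+1}/\varepsilon^{4p+2})$ comparisons. We show that if the oracle is memoryless, then $\mathcal{O}(d^{\max\{2,p\}+\delta}/\varepsilon^{4p+2})$ comparisons suffice, for every fixed $\delta>0$. The method keeps a weakly successful direction and strengthens it through a random walk steered by the oracle. We prove that every randomized algorithm needs $d^{\max\{2,p\}}/\varepsilon^{4p+2}$ comparisons, up to logarithms, when $\varepsilon$ is small and $d$ is at least an arbitrarily small fixed power of $1/\varepsilon$. In the same regime, the complexity is $d^{p+1}/\varepsilon^{4p+2}$, up to logarithms, if the oracle may remember earlier queries. Thus, for every $p>1$, memory makes the noise polynomially more harmful under the same margin condition.

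## 1 Introduction

We want to minimize a function $f:\mathbb{R}^d\to\mathbb{R}$ when the only feedback is an unreliable opinion on which of two points is better. This is the situation in optimization from human preferences, where close alternatives are the hardest to rank. A common model makes the probability of each answer a function of the gap $f(\theta)-f(\theta')$, called the link. A much weaker one only asks that the answer be correct with probability at least $\frac12+\kappa|f(\theta)-f(\theta')|^p$ for small gaps. Above this floor, the reliability may vary arbitrarily from one pair to another.

Jamieson et al. (2012) used this margin condition for strongly convex objectives. The MSS paper (Anonymous) uses it for smooth non-convex ones. MSS needs $\mathcal{O}(d/\varepsilon^2)$ iterations, each decided by a majority of $\mathcal{O}((d/\varepsilon^2)^{2p})$ comparisons. The comparisons are what the user pays for, so we ask how many are necessary.

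A natural guess for the dimension factor is $d^{p+1}$. A descent direction carries about $d$ bits, a random direction sees a fraction $d^{-1/2}$ of the gradient, and so each bit costs $d^p$ comparisons. For $p>1$, this guess is correct for oracles that adapt to the history of the algorithm. It is wrong for memoryless oracles, even when they are chosen adversarially in advance.

**Our Contribution & Related Work.** In this summary, the smoothness constant, the initial gap and the margin constants are fixed and known.

- **An amplified search scheme (aMSS).** For every memoryless oracle and every fixed $\delta>0$, Algorithm 2 uses $\mathcal{O}(d^{\max\{2,p\}+\delta}/\varepsilon^{4p+2})$ comparisons (Theorem 1). For $p=2$, the factor $d^5$ of MSS becomes $d^{2+\delta}$. The factor $d^{2p+1}$ also appears in the bound of Saha et al. (2022) for smooth convex objectives with a link of degree $p$. Other recent analyses use exact comparisons (Wang et al., 2026), a uniform margin or confidence scores (El Bakkali et al., 2026), or a smooth link (Chayti et al., 2026; Chen et al., 2026).

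- **Amplification without a link.** The idea that a weakly correlated direction makes later queries more informative comes from non-linear bandits (Lattimore & Hao, 2021; Huang et al., 2021). The closest result is that of Rajaraman et al. (2023), who obtain the factor $\max\{d^2,d^p\}$ when the mean response is a known power of a linear form. Their method reads progress from the size of the response, which in our model need not reflect progress at all. We replace this step by two inequalities that hold for every odd response function (Lemma 2). The potential in that lemma is the solution of Stein's equation (Barbour, 1990), and its use to bound a path length is inspired by Otto & Villani (2000). The idea of retaining a useful direction echoes the persistent variant of MSS.

- **Optimality of both exponents.** Every algorithm needs $d^{\max\{2,p\}}/\varepsilon^{4p+2}$ comparisons, up to logarithms, if $\varepsilon$ is small and $d$ is at least a fixed positive power of $1/\varepsilon$ (Theorem 2). The proof follows the hidden-chain approach of Carmon et al. (2020) and Arjevani et al. (2023). We nest the chains, so that their total length can exceed the dimension.

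- **The cost of memory.** In the same regime, oracles with memory have complexity $d^{p+1}/\varepsilon^{4p+2}$, up to logarithms (Theorems 1 and 3). Hence, for $p>1$, no analysis that uses only the conditional bias of each answer can reach the memoryless rate.

## 2 Convergence analysis for smooth non-convex functions

Norms are Euclidean and $\gamma=\mathcal{N}(0,I_d)$. The function $f$ is $L$-smooth, and $f(\theta^1)-\inf f\le\Delta$. All comparison counts are expressed through
$$\mathcal{K}:=\frac{L\Delta}{\varepsilon^2}\cdot\frac1{\kappa^2}\Big(\frac{L}{\varepsilon^2}\Big)^{2p}.$$
Proofs are given in the appendix.

### 2.1 The ranking oracle and a first direction

**Assumption 1 (margin).** There are $p\ge1$ and $\kappa,r>0$, with $\kappa r^p\le\frac12$, such that the following holds. On a query $(\theta,\theta')$, conditionally on the past, the oracle names the point with the smaller value with probability at least $\frac12+\kappa\min\{|f(\theta)-f(\theta')|,r\}^p$. On a tie, it tosses a fair coin.

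**Assumption 2 (no memory).** This conditional probability is a fixed Borel function of the ordered pair $(\theta,\theta')$.

The function in Assumption 2 is unknown and may depend on $f$ in any way. Together, the two assumptions formalize the oracle of the MSS paper, whose answers on a given pair are i.i.d.

**Votes.** Let $0<\rho\le r$ and $0<\zeta<\frac12$. The procedure $\mathrm{Vote}_{\rho,\zeta}(\theta,\theta')$ puts the pair in random order and queries it $M$ times, where $M$ is the smallest odd integer above $\log(1/\zeta)/(2\kappa^2\rho^{2p})$. It returns $+1$ if the majority names $\theta'$, and $-1$ otherwise. By the Azuma–Hoeffding inequality, it errs with probability at most $\zeta$ when the gap is at least $\rho$.

**Probes.** Fix an iterate $\theta$ and a scale $\sigma>0$. For $2\sigma\varepsilon\tau\le r$, define
$$Y_{\tau,\zeta}(v):=\mathrm{Vote}_{2\sigma\varepsilon\tau,\,\zeta}(\theta+\sigma v,\ \theta-\sigma v).$$
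In Lemmas 1 and 3 we assume that the probes used are defined and that $\|\nabla f(\theta)\|\ge\varepsilon$. We write $g=\nabla f(\theta)/\|\nabla f(\theta)\|$.

We measure a random direction $a$ by its *signal* $\langle g,a\rangle$ and by its Wasserstein distance to pure noise,
$$\mathcal{W}(a):=\min_{W\sim\gamma}\big(\mathbb{E}\|a-W\|^2\big)^{1/2},$$
where the minimum is over couplings. When both are of order $\sqrt d$, the vector $-a$ is a good descent direction.

**Lemma 1.** *Suppose that Assumption 1 holds and $200L\sigma(\sqrt d+5)\le\varepsilon$. Let $\tau\ge1$, $n=\lceil16\tau^2\rceil$, and*
$$a=\frac1{\sqrt n}\sum_{i=1}^nY_{\frac1{40},\frac1{40}}(w_i)\,w_i,\tag{1}$$
*where each $w_i\sim\gamma$ is drawn afresh. Then $\mathbb{P}(\langle g,a\rangle<\tau)\le\tau^{-2}$ and $\mathcal{W}(a)\le7\tau$.*

Taking $\tau\approx\sqrt d$ gives the factor $d^{p+1}$. To do better, we use (1) only for a small $\tau$ and then switch to coarser, cheaper probes.

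### 2.2 Analysis of the amplification algorithm

> **Algorithm 1** Amplify$(a,\tau,\Theta,\tau^+)$
>
> 1. Set $\beta=\big(\frac{\tau}{8\Theta\tau^+}\big)^2$, $N=\lceil\pi\Theta^2/\beta\rceil$ and $Y=Y_{\tau/20,\;1/(N\tau^2)}$.
> 2. Draw $w_0\sim\gamma$, set $v_0=(a+w_0)/\sqrt2$, and declare the walk *active*.
> 3. **For** $i=1,\dots,N$:
>    - Draw $w_i,w_i'\sim\gamma$, $\phi_i\sim\mathcal{U}(0,\pi)$ and $\phi_i'\sim\mathcal{U}(0,\beta)$.
>    - If active, set $Z_i=Y(v_{i-1}\cos\phi_i+w_i\sin\phi_i)\,w_i$. Otherwise set $Z_i=w_i$.
>    - Set $v_i=v_{i-1}\cos\beta-Z_i\sin\beta$.
>    - If active, probe the *test point* $v_i\cos\phi_i'+w_i'\sin\phi_i'$. If $Y$ returns $-1$, become inactive for good.
> 4. **Return** $a^+=(v_0\cos^N\!\beta-v_N)/\sqrt{1-\cos^{2N}\!\beta}$.

Under Assumption 2, the mean $\chi(v):=\mathbb{E}Y(v)$ is a fixed odd function with values in $[-1,1]$. The next lemma uses nothing else about $\chi$.

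**Lemma 2.** *Suppose that Assumption 2 holds and $0<\beta\le\frac12$. Consider one active step, from $v$ to $v'=v\cos\beta-Z\sin\beta$.*

*(i) If $v\sim\gamma$, then for every Borel set $S$,*
$$\mathbb{P}(v'\in S)\le2\gamma(S),\qquad \mathbb{P}(v'\in S\text{ and the walk stays active})\le\Big(1-\frac{2\beta}{\pi}\Big)\gamma(S).$$

*(ii) There is a function $\Phi$ with $|\Phi(v)|\le1+\log(2+2\|v\|)$ such that, for every fixed $v$,*
$$\beta\,\|\mathbb{E}Z\|^2\le\Phi(v)-\mathbb{E}\Phi(v')+2\beta^2.$$

Outside a small event, the law of $v_0$ is at most $e^{\Theta^2}\gamma$. By (i), the walk must then become inactive within about $\Theta^2/\beta$ steps. By the margin condition, this is unlikely before the walk has lost its signal, so the displacement must carry that signal. By (ii), the normalized displacement is still close to a Gaussian, so it can be amplified again.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. Let $8\le\tau\le\tau^+\le\tau^2$, $\Theta\ge\max\{\tau,\mathcal{W}(a)\}$, and $60L\sigma\Theta(\sqrt d+3\Theta)\le\varepsilon\tau$. Then*
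$$\mathbb{P}(\langle g,a^+\rangle<\tau^+)\le\mathbb{P}(\langle g,a\rangle<\tau)+\frac{\mathcal{W}(a)^2}{\Theta^2}+\frac{250}{\tau^2},\qquad \mathcal{W}(a^+)\le40\sqrt{\log(\Theta d)}\;\frac{\Theta\tau^+}{\tau}.$$

### 2.3 Convergence analysis for the aMSS algorithm

Fix a number of levels $m\ge1$. With $A=10^5m^2\log(2d)$, set for $1\le j\le m$
$$\tau_j=50\sqrt m\,d^{\frac j{2m}},\qquad\Theta_j=20\sqrt m\,A^{j-1}\tau_j,\qquad q=\frac{\tau_m}{\Theta_m},\qquad\sigma=\frac{q\varepsilon}{240L\Theta_m},\qquad\alpha=\frac{q\varepsilon}{L}.$$

> **Algorithm 2** Amplified MSS (aMSS)
>
> **For** $t=1,2,\dots$, with all probes centered at $\theta^t$:
> 1. Compute $a_1$ by (1) with $\tau=\tau_1$.
> 2. For $j=1,\dots,m-1$, set $a_{j+1}=\text{Amplify}(a_j,\tau_j,\Theta_j,\tau_{j+1})$.
> 3. Set $s_t=-a_m/\|a_m\|$.
> 4. If $\mathrm{Vote}_{\alpha q\varepsilon/8,\;q/8}(\theta^t,\theta^t+\alpha s_t)=+1$, set $\theta^{t+1}=\theta^t+\alpha s_t$. Otherwise set $\theta^{t+1}=\theta^t$.

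**Theorem 1.** *Let $f$ be $L$-smooth with $f(\theta^1)-\inf f\le\Delta$, and let $\varepsilon^2\le L\min\{r,\Delta\}$. Suppose that Assumption 1 holds and, if $m\ge2$, that Assumption 2 holds. After $T=\lceil8L\Delta/(q\varepsilon)^2\rceil$ iterations of Algorithm 2,*
$$\frac1T\sum_{t=1}^T\mathbb{E}\|\nabla f(\theta^t)\|\le5\varepsilon.$$
*The number of comparisons is at most $C_{p,m}\,d^{\max\{2,p\}+2/m}\,\mathcal{K}$. For $m=1$, it is at most $C_p\,d^{p+1}\mathcal{K}$.*

**ε-complexity.** Run the algorithm with $\varepsilon/5$ in place of $\varepsilon$ and $m=\lceil2/\delta\rceil$, and output a uniformly random iterate $\hat\theta$. For memoryless oracles, this gives $\mathbb{E}\|\nabla f(\hat\theta)\|\le\varepsilon$ with at most $C_{p,\delta}\,d^{\max\{2,p\}+\delta}\mathcal{K}$ comparisons.

## 3 Lower bounds

An algorithm may be randomized, may query arbitrary pairs, and may output any point $\hat\theta$. Let $\Lambda=\log(d\mathcal{K})$. For $p\ge1$ and $\delta>0$, both theorems below hold with constants $c,C>0$ depending only on $p$ and $\delta$, in the regime
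$$\kappa r^p\le\tfrac12,\qquad\varepsilon^2\le cL\min\{r,\Delta\},\qquad d\ge C\Big(\frac{L\Delta}{\varepsilon^2}\Big)^{\delta}\Lambda.\tag{2}$$

**Theorem 2.** *Assume (2). For every algorithm that makes at most*
$$c\,\frac{d^{\max\{2,p\}}\,\mathcal{K}}{\Lambda^{\max\{p-2,0\}}}$$
*comparisons, there are an $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ and an oracle satisfying Assumptions 1 and 2 such that $\mathbb{E}\|\nabla f(\hat\theta)\|>\varepsilon$.*

**Theorem 3.** *Assume (2). If the oracle is only required to satisfy Assumption 1, the same conclusion holds for every algorithm that makes at most $c\,d^{p+1}\mathcal{K}/\Lambda^{p-1}$ comparisons.*

**Remark 1.** Fix $L,\Delta,\kappa,r$ and let $\varepsilon=d^{-b}$ for any $b>0$. As $d\to\infty$, the optimal number of comparisons is
$$d^{\max\{2,p\}+o(1)}\,\varepsilon^{-4p-2}\ \text{ without memory},\qquad d^{p+1+o(1)}\,\varepsilon^{-4p-2}\ \text{ with memory}.$$
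For $p=1$, both are $\Theta(d^2/\varepsilon^6)$.

**Remark 2.** We do not know whether the factor $d^\delta$ can be replaced by a polylogarithm for $p>1$. The lower bounds do not cover fixed $d$ with $\varepsilon\to0$. The constants in Algorithm 2 are large, and we make no claim about its practical performance.

## References

Anonymous. Derivative-free optimization via monotonic stochastic search. Manuscript under double-blind review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

A. Barbour. Stein's method for diffusion approximations. *Probability Theory and Related Fields*, 84, 1990.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

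E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

Q. Chen, K. Scheinberg, and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.

T. El Bakkali, R. Bouftini, Q. Zhang, and O. Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166, 2026.

B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. In *NeurIPS*, 2021.

K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. In *NeurIPS*, 2012.

T. Lattimore and B. Hao. Bandit phase retrieval. In *NeurIPS*, 2021.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

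N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization with general preferences. arXiv:2210.02562, 2022.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

H. Wang, C. Zhang, X. Tao, Y. Zhang, and T. Li. Finding stationary points by comparisons. arXiv:2606.27082, 2026.

## A Appendix: convergence analysis

### A.1 The first direction

Write
$$D(v):=\frac{f(\theta+\sigma v)-f(\theta-\sigma v)}{2\sigma\|\nabla f(\theta)\|}=\langle g,v\rangle+R(v).$$
If $|D(v)|\ge\tau$, then $Y_{\tau,\zeta}(v)=\operatorname{sign}D(v)$ with probability at least $1-\zeta$.

**Lemma 4.** *For $u>0$, we have $\gamma\{|R|>\frac{L\sigma}\varepsilon(\sqrt d+u)u\}\le3e^{-u^2/2}$.*

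*Proof of Lemma 4.* The function $R$ is odd, and smoothness gives $\|\nabla R(v)\|\le L\sigma\|v\|/\varepsilon$. Let $\Pi$ be the projection onto the centered ball of radius $\sqrt d+u$. Then $R\circ\Pi$ has mean zero and is $\frac{L\sigma}{\varepsilon}(\sqrt d+u)$-Lipschitz. Under $\gamma$, a $1$-Lipschitz function exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$ (Ledoux, 2001). Apply this to $\pm R\circ\Pi$, rescaled, and to the norm. □

If $w\sim\gamma$ and $Y\in\{\pm1\}$ is any random sign, then the law of $Yw$ is at most $2\gamma$, and $\|\mathbb{E}[Yw]\|\le1$.

**Lemma 5.** *Let $Z_1,\dots,Z_N$ be adapted random vectors whose conditional laws are at most $2\gamma$, with conditional means $b_i$. If $\lambda_i$ are constants with $\sum_i\lambda_i^2=1$, then*
$$\mathcal{W}\Big(\sum_i\lambda_iZ_i\Big)^2\le2\sum_i\mathbb{E}\|b_i\|^2+3.$$

*Proof of Lemma 5.* Talagrand (1996) proved that the squared Wasserstein distance from a law $\nu$ to $\gamma$ is at most $2\,\mathrm{KL}(\nu\|\gamma)$. So, given the past, $Z_i$ can be coupled with $W_i\sim\gamma$ at mean squared distance at most $2\log2$. These couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Generate each $W_i$ from $Z_i$ and the past, using auxiliary randomness.

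The $W_i$ are then i.i.d., so $W=\sum_i\lambda_iW_i$ has law $\gamma$. Moreover,
$$\sum_i\lambda_iZ_i-W=\sum_i\lambda_ib_i+\sum_i\lambda_i(Z_i-W_i-b_i).$$
By Cauchy–Schwarz, the first sum has squared norm at most $\sum_i\|b_i\|^2$. The second is a sum of martingale differences and has second moment at most $2\log2$. The claim follows since $4\log2\le3$. □

*Proof of Lemma 1.* Lemma 4 with $u=5$ gives $\gamma\{|R|>\frac1{40}\}\le40^{-2}$. Condition on the past, let $X=\langle g,w_i\rangle$, and let $Y$ be the result of the $i$-th probe. If $Y\ne\operatorname{sign}X$, then $|X|\le\frac2{40}$, or $|R(w_i)|>\frac1{40}$, or the vote erred with $|D(w_i)|\ge\frac1{40}$. Using Cauchy–Schwarz for the second case,
$$\mathbb{E}[YX]\ge\sqrt{2/\pi}-2\big(\tfrac2{40}+\tfrac1{40}+\tfrac1{40}\big)\ge\tfrac12.$$
Hence $\langle g,a\rangle$ is at least $\sqrt n/2\ge2\tau$ plus a centered variable of variance at most $1$. Chebyshev's inequality gives the first claim. Lemma 5 gives $\mathcal{W}(a)^2\le2n+3\le49\tau^2$. □

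### A.2 The amplification algorithm

In this subsection, $c=\cos\beta$ and $s=\sin\beta$. For $t\in[-1,1]$ and $w\sim\gamma$, let
$$U_tF(v)=\mathbb{E}F\big(tv+\sqrt{1-t^2}\,w\big).$$
We have $U_tU_{t'}=U_{tt'}$, and $U_t$ multiplies the Hermite component of degree $k$ by $t^k$. Since $\chi$ is odd, $U_{-t}\chi=-U_t\chi$.

*Proof of Lemma 2.* Define
$$h(v,z)=\frac1\pi\int_0^\pi\chi(v\cos\phi+z\sin\phi)\,d\phi.$$
The substitution $\phi\mapsto\pi-\phi$ shows that $h$ is odd in $z$. Given $v$, the density of $Z$ with respect to $\gamma$ is therefore
$$\frac{1+h(v,z)}2+\frac{1-h(v,-z)}2=1+h(v,z).$$

*Proof of (i).* Under $\gamma\otimes\gamma$, the vectors $v\cos\phi+z\sin\phi$ and $cv-sz$ are standard Gaussian with correlation $\cos(\phi+\beta)$. Thus the density of $v'$ with respect to $\gamma$ is
$$1+\frac1\pi\int_\beta^{\pi+\beta}U_{\cos\phi}\chi\,d\phi=1-\frac{2\beta}\pi\bar\chi,\qquad\text{where }\ \bar\chi:=\frac1\beta\int_0^\beta U_{\cos\phi}\chi\,d\phi.$$
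Here we used that the integral over $[\beta,\pi-\beta]$ vanishes. This density is at most $2$.

Given $v'$, the test returns $+1$ with probability $(1+\bar\chi(v'))/2$. Since $2\beta/\pi\le\frac13$, the function $x\mapsto(1-\frac{2\beta}\pi x)\frac{1+x}2$ is nondecreasing on $[-1,1]$. Its maximum is thus $1-2\beta/\pi$.

*Proof of (ii).* Define
$$\Phi=\frac2\pi\int_0^1U_t\chi\,\frac{dt}t,\qquad \mu_t=\mathbb{E}\big[\chi(tv+\sqrt{1-t^2}\,w)\,w\big].$$
We have $\|\mu_t\|\le1$, $U_t\chi(0)=0$ and $\nabla U_t\chi(v)=t\mu_t/\sqrt{1-t^2}$. Hence $|U_t\chi(v)|\le2t\|v\|$ for $t\le\frac12$. Splitting the integral at $1/(2+2\|v\|)$ gives the bound on $|\Phi|$, and justifies the exchanges of integrals below.

Since $\mu_{-t}=\mu_t$, we have $b:=\mathbb{E}Z=\frac2\pi\int_0^{\pi/2}\mu_{\cos\phi}\,d\phi$. Since $h$ is odd in $z$,
$$\mathbb{E}\Phi(v')=U_c\Phi(v)-\int\Phi(cv+sz)\,h(v,z)\,d\gamma(z).\tag{3}$$
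For the first term, $U_c\Phi=\frac2\pi\int_0^cU_t\chi\,\frac{dt}t$. Therefore $U_c\Phi\le\Phi+\frac2\pi\log\frac1c\le\Phi+\beta^2/2$.

For the second term, note that $U_t\chi(cv+sz)=U_{\varrho_t}F_t(z)$, where
$$F_t(y)=\chi\big(tcv+\sqrt{1-t^2c^2}\,y\big),\qquad\varrho_t=\frac{ts}{\sqrt{1-t^2c^2}}\le1.$$
The functions $F_t$ and $h(v,\cdot)$ have norm at most $1$ in $L^2(\gamma)$. Their degree-one coefficients are $\mu_{tc}$ and $b$, and $h(v,\cdot)$ has no component of even degree. It follows that
$$\int U_{\varrho_t}F_t(z)\,h(v,z)\,d\gamma(z)\ge\varrho_t\langle\mu_{tc},b\rangle-\varrho_t^3.$$
We integrate this against $\frac2\pi\frac{dt}t$. Substituting $tc=\cos\phi$,
$$\frac2\pi\int_0^1\varrho_t\langle\mu_{tc},b\rangle\frac{dt}t=\frac{2\tan\beta}\pi\int_\beta^{\pi/2}\langle\mu_{\cos\phi},b\rangle\,d\phi\ge\tan\beta\Big(\|b\|^2-\frac{2\beta}\pi\Big)\ge\beta\|b\|^2-0.7\beta^2.$$
Also,
$$\frac2\pi\int_0^1\varrho_t^3\,\frac{dt}t\le\frac{2s^3}\pi\int_0^1(1-c^2t^2)^{-3/2}\,dt=\frac{2s^2}\pi\le0.7\beta^2.$$
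Substituting these bounds into (3) proves (ii). □

*Proof of Lemma 3.* The parameters satisfy
$$N\le\frac{4\Theta^2}\beta,\qquad \beta\sqrt N\le\frac{\tau}{4\tau^+}\le\frac14,\qquad 64^2\le\frac1\beta\le64\Theta^4.$$

*Step 1: the initial density.* Couple $a$ optimally with $W\sim\gamma$, independently of the randomness used in Algorithm 1, and put $e=a-W$. Let
$$\mathcal{G}=\{\langle g,a\rangle\ge\tau,\ \|e\|\le\Theta,\ \langle e,w_0\rangle\le\Theta^2/2\}.$$
By Chebyshev's inequality, $\mathbb{P}(\mathcal{G}^c)\le\mathbb{P}(\langle g,a\rangle<\tau)+\mathcal{W}(a)^2/\Theta^2+4/\Theta^2$.

Given $(a,W)$, the density of $e+w_0$ with respect to $\gamma$, at its realized value, is $\exp(\langle e,w_0\rangle+\|e\|^2/2)$. On $\mathcal{G}$ this is at most $\exp(\Theta^2)$. Since $v_0=(W+(e+w_0))/\sqrt2$, we obtain
$$\mathbb{P}(\mathcal{G},\,v_0\in S)\le\exp(\Theta^2)\,\gamma(S)\quad\text{for all Borel }S.$$

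*Step 2: the walk stops.* By Assumption 2, every active step applies the same Markov kernel. Lemma 2(i) and induction give
$$\mathbb{P}(\mathcal{G},\ \text{active after step }i,\ v_i\in S)\le\exp(\Theta^2)(1-2\beta/\pi)^i\,\gamma(S).$$
In particular, $\mathbb{P}(\mathcal{G},\text{ active after step }N)\le\exp(-\Theta^2)$.

The passage from $v_i$ to its test point preserves $\gamma$. On the event that $\mathcal{G}$ holds and the $i$-th test is made, the law of the test point is thus at most $2\exp(\Theta^2)(1-2\beta/\pi)^{i-1}\gamma$. Apply Lemma 4 with $u=3\Theta$ and sum over $i$. The probability that $\mathcal{G}$ holds and some tested point has $|R|>\tau/20$ is at most
$$\frac{3\pi}\beta\exp(-7\Theta^2/2)\le\exp(-\Theta^2).$$

*Step 3: the signal.* Let $I$ be the step at which the walk becomes inactive. We discard four more events:

- Some test returns $-1$ at a point with $D\ge\tau/20$. This has probability at most $1/\tau^2$.
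- $|\langle g,w_0\rangle|>\tau/10$. This has probability at most $100/\tau^2$.
- $\beta|\langle g,w_i'\rangle|>\tau/10$ for some $i$. This has probability at most $100N\beta^2/\tau^2\le7/\tau^2$.
- $I\le N$ and $\langle g,v_N-c^{N-I}v_I\rangle>\tau/10$. Given the first $I$ steps, this variable is a centered Gaussian of variance at most $1$, so the probability is at most $100/\tau^2$.

The events discarded in Steps 1–3 have total probability within the claimed bound. Outside them, the last tested point $y$ has $\langle g,y\rangle=D(y)-R(y)\le\tau/10$. Hence $\langle g,v_I\rangle\le0.21\tau$ and $\langle g,v_N\rangle\le0.31\tau$.

On the other hand, $\langle g,v_0\rangle\ge0.63\tau$ and $c^N\ge1-N\beta^2/2\ge31/32$. So $\langle g,c^Nv_0-v_N\rangle\ge\tau/4$. Since $\sqrt{1-c^{2N}}\le\beta\sqrt N\le\tau/(4\tau^+)$, we conclude that $\langle g,a^+\rangle\ge\tau^+$.

*Step 4: the distance to $\gamma$.* We have $a^+=\sum_i\lambda_iZ_i$ with $\lambda_i=sc^{N-i}/\sqrt{1-c^{2N}}$ and $\sum_i\lambda_i^2=1$. Moreover,
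$$\mathbb{E}\max_i\|v_i\|\le\sqrt d+\Theta+\beta N\sqrt d\le6\Theta^2\sqrt d.$$
By Jensen's inequality and $\Theta\ge8$, it follows that $\mathbb{E}\max_i|\Phi(v_i)|\le4\log(\Theta d)$.

The conditional mean $b_i$ of $Z_i$ vanishes at inactive steps. Summing Lemma 2(ii) over the active steps gives
$$\beta\sum_i\mathbb{E}\|b_i\|^2\le8\log(\Theta d)+2N\beta^2.$$
Lemma 5 now yields $\mathcal{W}(a^+)^2\le25\log(\Theta d)/\beta$, which is the second claim. □

### A.3 The aMSS algorithm

*Proof of Theorem 1.* Every vote has resolution $\rho\le\varepsilon^2/L\le r$. Condition on the past at iteration $t$, and let $G=\|\nabla f(\theta^t)\|$.

*The direction.* Suppose that $G\ge\varepsilon$. The conditions on $\sigma$ in Lemmas 1 and 3 follow from $\Theta_m\ge1000\sqrt d$ and $q\le\tau_j/\Theta_j$. We also have $\tau_j\le\tau_{j+1}\le\tau_j^2$ and $A^2\ge12800\,m\log(\Theta_md)$. By induction on $j$, the two lemmas give
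$$\mathcal{W}(a_j)^2\le\frac{\Theta_j^2}{8m},\qquad\mathbb{P}(\langle g,a_j\rangle<\tau_j)\le\frac j{4m}.$$
Furthermore, $\mathbb{E}\|a_m\|^2\le(\sqrt d+\Theta_m/\sqrt8)^2\le\Theta_m^2/4$, so $\mathbb{P}(\|a_m\|>\Theta_m)\le\frac14$. Hence $\langle g,s_t\rangle\le-q$ with probability at least $\frac12$. For $m=1$, this uses only Lemma 1, and so only Assumption 1.

*The descent.* Let $\delta_t=f(\theta^t+\alpha s_t)-f(\theta^t)$. If $G\ge\varepsilon$ and $\langle g,s_t\rangle\le-q$, smoothness gives $\delta_t\le-\alpha qG/2$. For every value of $G$, we therefore have
$$\mathbb{E}\min\{\delta_t,0\}\le-\frac{\alpha q}4(G-\varepsilon),\qquad|\delta_t|\le\alpha(G+\varepsilon).$$
A wrong decision in line 4 costs $|\delta_t|$. Its expected cost is at most $\frac{\alpha q\varepsilon}8+\frac q8\alpha(G+\varepsilon)$. Hence
$$\mathbb{E}f(\theta^{t+1})\le f(\theta^t)-\frac{\alpha q}8(G-4\varepsilon).$$
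Summing over $t$ bounds the average expected gradient norm by $4\varepsilon+8\Delta/(\alpha qT)\le5\varepsilon$.

*The cost.* We omit factors that depend only on $p$ and $m$, and powers of $\log(2d)$ whose exponents depend only on $p$ and $m$. Let $V=\kappa^{-2}(L/\varepsilon^2)^{2p}\ge4$. The product $\sigma\varepsilon$ has order $\varepsilon^2/(L\sqrt d)$. In one iteration:

- Line 1 makes $d^{1/m}$ probes, each of cost $d^pV$.
- The $j$-th amplification makes $d^{(2j+1)/m}$ probes, each of cost $d^{p(1-j/m)}V$.
- Line 4 costs $V$.

For $0\le j\le m$, we have $p(1-\frac jm)+\frac{2j}m+\frac1m\le\max\{2,p\}+\frac1m$. Multiplying by $T$ and absorbing the logarithms into $d^{1/m}$ gives the first bound. For $m=1$, the number $q$ is an absolute constant and no logarithm occurs, which gives $C_pd^{p+1}\mathcal{K}$. □

## B Appendix: lower bounds

### B.1 The hard functions

Fix three smooth functions on $\mathbb{R}$:

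- $\xi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$, and satisfies $|\xi'|\le1$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- $\Gamma$ is nonnegative and nondecreasing, $\Gamma'$ has compact support, and $\Gamma'\ge2$ on $[-1,3]$.

Our random functions are built from independent *ingredients* of two kinds. A *slope* has law $\mathcal{N}(0,I_{d'}/d')$. A *key* $u$ is uniform on $\mathbb{S}^{k-1}$ and is attached to a block of $k$ coordinates. Let $\mathcal{E}$ be the event that all slopes have norm in $[\frac12,2]$.

Given a constant $C$, a point *touches* the key $u$ if its component $y$ in that block satisfies $\langle u,y\rangle>\|y\|/C$. For a fixed point, this has probability at most $e^{-k/(2C^2)}$.

**Definition.** A *lock* with $n$ stages, threshold $\eta\in(0,1]$ and constant $C$ is a smooth random function $H$ whose ingredients have ranks in $\{1,\dots,n\}$, with a distinguished slope $w_j$ of each rank $j$. It comes with maps $A_j(x)\in\mathbb{R}$, $c_j(x)\in[0,1]$ and $b_j(x)\in\mathbb{R}^{d'}$, where $\|b_j\|\le C$, that are determined by the ingredients of rank less than $j$. On $\mathcal{E}$, it must satisfy:

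- **(L1)** The function $H-\frac12\|\cdot\|^2$, its gradient and its Hessian (in operator norm) are bounded by $C$.
- **(L2)** If $\|\nabla H(x)\|<\eta$, then $H(x)\le-2$.
- **(L3)** If $x$ touches no key of rank at least $j$ and $|\langle w_j,b_j(x)\rangle|\le1$, then
$$H(x)=A_j(x)+\eta^2c_j(x)\langle w_j,b_j(x)\rangle\ge-1.$$

These properties are preserved when $C$ is increased.

**Lemma 6.** *For every integer $\ell\ge0$ there is a constant $C_\ell$ with the following property. For all integers $B,k,d'\ge1$, there is a lock on $\mathbb{R}^{d'+3\ell Bk}$ with $n=B^\ell$ stages, constant $C_\ell$, at most $C_\ell n$ ingredients, and $\eta^{-2}\le C_\ell n$.*

*Proof of Lemma 6.* We argue by induction on $\ell$.

*Base case.* Let $b_1(z)=6\,\xi(\|z\|^2/110^2)\,z$ and $H(z)=\frac12\|z\|^2+\langle w_1,b_1(z)\rangle$, with $\eta=1$. Properties (L1) and (L3) are immediate. The gradient of the second term has norm at most $108$, so $\|\nabla H(z)\|<1$ forces $\|z\|<110$. At such a point, $H=\frac12\|\nabla H\|^2-18\|w_1\|^2\le-2$.

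*Induction step.* Take independent copies $H_1,\dots,H_{3B}$ of a lock with parameters $(n,\eta,C)$, all in the same variable $z$. Add new blocks $y=(y_1,\dots,y_{3B})$ with keys $u_i$, and write $t_i=\langle u_i,y_i\rangle$. Define
$$G_i(y,z)=H_i(z)-\tfrac12\|z\|^2-\Psi(-H_i(z))\,\Gamma(t_i),\qquad G_{3B+1}=0.$$
Wherever $H_i\le-1$, we have $\|z\|^2\le2C$. Hence the $G_i$ and their first two derivatives are bounded by a number $C'$ that depends only on $C$. Set $R=5C'+2$.

Choose a smooth $\psi$ with $|\psi'|\le1$ such that
$$\psi(t)=t\ \text{ for }t\le\tfrac12,\qquad\psi(t)=2-t\ \text{ on }[\tfrac32,4R],\qquad\psi(t)=t-8R\ \text{ for }t\ge4R+2.$$
Let $J(t)=\int_0^t(\psi(t')-t')\,dt'$, so that $J\le0$ and $|J'|\le8R$. Define
$$V_i(y_i)=\tfrac12\|y_i\|^2+\xi\big(\|y_i\|^2/(80R)^2\big)\,J(t_i).$$
This function has three properties.

(a) Its minimum is $-v_*$, where $v_*=-\int_0^{8R}\psi\ge R$.

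(b) The gradient of its second term has norm at most $72R$. So $\|\nabla V_i\|\le2R$ forces $\|y_i\|<80R$. In that ball, $\nabla V_i=y_i-t_iu_i+\psi(t_i)u_i$ and $\|\nabla^2V_i\|\le1$. Consequently $\|\nabla V_i\|\le2R$ implies $t_i\in[-2R,2R+2]\cup[6R,10R]$. If $t_i$ lies in the second interval, then $V_i=-v_*+\frac12\|\nabla V_i\|^2$.

(c) If the new constant is at least $640R$, then $V_i=\frac12\|\cdot\|^2$ near every point that does not touch $u_i$.

Let $P(y)=\sum_iV_i(y_i)$ and $Q=\|\nabla P\|^2$. Let $\iota(y)$ be the first $i$ with $t_i<4R$, or $3B+1$ if there is none. By (b), $\iota$ is locally constant at every point of $\{Q\le4R^2\}$. Hence
$$\tilde H(y,z)=P(y)+\tfrac12\|z\|^2+\xi(Q/R^2)\,G_\iota(y,z)$$
is smooth. The new lock is $H^+(x)=\tilde H(Sx)/S^2$, where $S^2=Bv_*$, and its threshold is $\eta/S$.

For $i\le B$, an ingredient of rank $j'$ in $H_i$ receives rank $(i-1)n+j'$, and $u_i$ receives rank $in$. The distinguished slopes are those of $H_1,\dots,H_B$. All remaining ingredients receive rank $Bn$.

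*Proof of (L1).* The Hessians of $P$ and $Q$ are block diagonal. On $\{Q\le4R^2\}$, we have $\|\nabla Q\|\le4R$, and the blocks of $\nabla^2Q$ are bounded in terms of $R$. So $\tilde H-\frac12\|\cdot\|^2$, its gradient and its Hessian are $\mathcal{O}(B)$, $\mathcal{O}(\sqrt B)$ and $\mathcal{O}(1)$, with constants depending only on $C$. Rescaling gives (L1).

*Proof of (L2).* Suppose that $\|\nabla\tilde H\|<\eta\le1$. If $Q\ge R^2$, then $\|\nabla_y\tilde H\|\ge R-C'-4C'/R\ge1$, which is impossible. So $Q<R^2$ and the cutoff equals $1$ nearby.

Assume that $\iota\le3B$. Then
$$\nabla_z\tilde H=\big(1+\Psi'(-H_\iota)\Gamma(t_\iota)\big)\nabla H_\iota,$$
so $\|\nabla H_\iota\|<\eta$ and $H_\iota\le-2$. The derivative of $\tilde H$ along $u_\iota$ is then $\psi(t_\iota)-\Gamma'(t_\iota)$. This is at most $-1$ on $[-2R,2R+2]$, because $\psi\le1$ on $[-1,3]$ and $\psi\le-1$ on the rest of that interval. This is a contradiction.

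Hence $\iota=3B+1$, and (b) gives $\tilde H=-3Bv_*+\frac12\|\nabla\tilde H\|^2\le-2S^2$.

*Proof of (L3).* Let $j=(i-1)n+j'$ with $i\le B$, and suppose that $(y,z)$ touches no key of rank at least $j$. By (c), we may compute $P$ and $Q$ with $V_{i'}$ replaced by $\frac12\|\cdot\|^2$ for all $i'\ge i$. This computation uses only ingredients of rank less than $j$, and we use it to define the new maps at all points. If $Q<4R^2$, then $\|y_i\|<2R$ and so $\iota\le i$.

- If $Q\ge4R^2$ or $\iota<i$, the value $\tilde H$ is determined by ingredients of rank less than $j$. We take $b_j=0$ and $c_j=0$.
- Otherwise $\iota=i$. We take $b_j=b_{j'}(z)$ and $c_j=\xi(Q/R^2)c_{j'}(z)$, using the maps of $H_i$. If $|\langle w_j,b_j\rangle|\le1$, then $H_i(z)\ge-1$ and the $\Psi$ term vanishes. The representation of $H_i$ then gives that of $\tilde H$.

In both cases, $\tilde H\ge-(i-1)v_*-C'\ge-S^2$. Touching is invariant under scaling, so (L3) holds for $H^+$.

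Finally, the step adds $3Bk$ dimensions. It multiplies the number of stages by $B$, the number of ingredients by at most $6B$, and $\eta^{-2}$ by $Bv_*$. □

### B.2 The hard oracles

We use two standard facts.

**(F1)** If $w$ has a log-concave density with respect to $\mathcal{N}(0,I_{d'}/d')$, then $\operatorname{Var}\langle w,a\rangle\le\|a\|^2/d'$ (Brascamp & Lieb, 1976), and $\mathbb{P}(|\langle w-\mathbb{E}w,a\rangle|>\omega)\le2e^{-d'\omega^2/(2\|a\|^2)}$ (Ledoux, 2001).

**(F2)** If two random variables have mutual information $\mathcal{I}$, and an event has probability $p_0<1$ under the product of their marginals, then its true probability is at most $(\mathcal{I}+\log2)/\log(1/p_0)$. This is Fano's inequality.

*Proof of Theorems 2 and 3.* Take $\ell=\lceil1/\delta\rceil$ and write $C_*=C_\ell$. All constants below depend only on $p$ and $\delta$. Those in (2) are chosen last.

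*Step 1: the objective.* Let
$$B=\Big\lfloor\Big(\frac{L\Delta}{18C_*^2(1+C_*)\varepsilon^2}\Big)^{1/\ell}\Big\rfloor,\qquad k=\lceil C_1\Lambda\rceil,\qquad d'=d-3\ell Bk,$$
with $C_1$ large. By (2), we have $B\ge1$ and $d'\ge d/2$, and $n=B^\ell$ is of order $L\Delta/\varepsilon^2$.

Let $H$ be the lock of Lemma 6. With $e_0=9(1+C_*)\varepsilon^2/L$, define
$$f(\theta)=\frac{e_0}{\eta^2}H(x),\qquad x=\frac{3\varepsilon\eta}{e_0}\,\theta.$$
On $\mathcal{E}$, property (L1) shows that $f$ is $L$-smooth and $f(0)-\inf f\le2C_*e_0/\eta^2\le\Delta$. By (L2),
$$H(x)\ge-1\quad\Longrightarrow\quad\|\nabla f(\theta)\|\ge3\varepsilon.\tag{4}$$

For a query $(x,x')$, put $D=(H(x)-H(x'))/\eta^2$, and encode the answer as $+1$ when $x'$ is named and $-1$ otherwise. Let $\lambda=2\kappa e_0^p$. By (2), we have $4^p\lambda\le\frac12$. An answer satisfies Assumption 1 if its mean is $\operatorname{sign}D$, or if its mean has the sign of $D$ and absolute value at least $\lambda|D|^p$.

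*Step 2: the answering rule.* Let $\tau_0=C_2\sqrt{\Lambda/d}$, with $C_2$ large. By (2), $\tau_0\le1$. Choose
$$(\tau,\omega)=\begin{cases}(1,\,2)&\text{for Theorem 2 with }p\le2,\\(\tau_0,\,2\tau_0)&\text{for Theorem 2 with }p>2,\\(1,\,2\tau_0)&\text{for Theorem 3.}\end{cases}$$
Call a query *$j$-regular* if neither point touches a key of rank at least $j$, and both points satisfy $|\langle w_j,b_j(\cdot)\rangle|\le\tau$. On $\mathcal{E}$, (L3) then gives $D=A+\langle w_j,a\rangle$, where
$$A=\frac{A_j(x)-A_j(x')}{\eta^2},\qquad a=c_j(x)b_j(x)-c_j(x')b_j(x'),\qquad\|a\|\le2C_*.$$
Given a center $\bar w$, put $D_0=A+\langle\bar w,a\rangle$ and $D_1=\langle w_j-\bar w,a\rangle$. *Rule $(j,\bar w)$* answers with mean
$$\begin{cases}\lambda(2\omega)^{p-1}(D_0+D_1)&\text{if }|D_0|\le\omega\text{ and }|D_1|\le\omega,\\ \operatorname{sign}(D_0+D_1)&\text{otherwise.}\end{cases}$$
In the first case $|D|\le2\omega$. So on $\mathcal{E}$, the rule satisfies Assumption 1 on $j$-regular queries, whatever the center.

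For Theorem 2, the oracle applies Rule $(j,0)$ with the smallest $j$ for which the query is $j$-regular. If there is no such $j$, it answers exactly. This oracle is memoryless.

*Step 3: a staged experiment.* We analyze the following experiment, which starts in stage $1$. In stage $j$, the ingredients of rank less than $j$ are disclosed. Each query is handled *as if* it touched no key of rank at least $j$:

1. If it is $j'$-regular for some $j'<j$, apply Rule $(j',0)$ with the smallest such $j'$. This uses only disclosed ingredients.
2. Otherwise, declare a *hit* if $|\langle w_j,b_j(\cdot)\rangle|>\tau$ at one of the two points. Failing that, declare an *outlier* if $|D_1|>\omega$. In both cases the stage ends, and the same query is passed to stage $j+1$.
3. Otherwise, apply Rule $(j,\bar w)$.

The experiment terminates if stage $n$ ends. For Theorem 2, we take $\bar w=0$, and outliers cannot occur since $\omega=2\tau$. For Theorem 3, we take $\bar w$ to be the conditional mean of $w_j$ given the disclosed ingredients and the earlier queries and outcomes.

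An *accident* occurs if a query handled in some stage $j$ does touch a key of rank at least $j$. On $\mathcal{E}$, until an accident or termination, the experiment answers exactly as the memoryless oracle does in the case of Theorem 2. For Theorem 3, we define the oracle to follow the experiment until an accident or termination, and to answer exactly from then on. By Step 2, it satisfies Assumption 1.

*Step 4: each stage is long.* Let
$$M=\Big\lfloor\frac{c_1d^2\tau^2}{\lambda^2\omega^{2p-2}}\Big\rfloor,$$
with $c_1$ small. By (2), we have $8\le M\le d^{p+1}\mathcal{K}$. We claim that each stage ends within its first $M$ queries with probability at most $\frac18$.

Condition on the seed of the algorithm, on the disclosed ingredients, and on the history at the start of stage $j$. The slope $w_j$ has not been used yet, so it is still Gaussian. While the stage continues, its likelihood is a product of indicators of slabs and of affine functions that are positive on these slabs. Hence (F1) applies to its posterior law, both before and after each check in item 2.

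For Theorem 3, the probability of an outlier among the first $M$ queries is therefore at most $2Me^{-d'\omega^2/(8C_*^2)}$. This is at most $\frac1{16}$ if $C_2$ is large.

Let $\mathcal{I}$ be the mutual information between $w_j$ and the outcomes of these queries, and expand it by the chain rule. The sequence of checks in item 2 takes at most $2M+1$ values, so the checks contribute at most $\log(2M+1)$.

An answer contributes only in item 3 with $|D_0|\le\omega$, since for $|D_0|>\omega$ it equals $\operatorname{sign}D_0$. Its mean $\mu(w_j)$ is then affine, with $|\mu|\le\frac12$. Bounding the Kullback–Leibler divergence by the chi-square divergence, its contribution is at most $\frac43\operatorname{Var}\mu(w_j)$. By (F1),
$$\mathcal{I}\le\log(2M+1)+M\cdot\frac{16C_*^2\lambda^2(2\omega)^{2p-2}}{3d'}\le(p+2)\Lambda+3\cdot4^pC_*^2\,c_1\,d\tau^2.$$

The last query is determined by the outcomes. An independent copy of $w_j$ would produce a hit at that query with probability at most $4e^{-d\tau^2/(4C_*^2)}$. Since $d\tau^2\ge C_2^2\Lambda$, (F2) bounds the probability of a hit by $\frac1{16}$, provided that $c_1$ is small and $C_2$ is large. This proves the claim.

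*Step 5: conclusion.* Suppose that the algorithm makes $N\le nM/4$ comparisons. Treat its output as one more query $(\hat x,\hat x)$. Counting queries that are passed on, the experiment handles at most $N+1+n\le nM/2$ queries.

- Termination requires at least half of the stages to end within $M$ queries. By Step 4 and Markov's inequality, this has probability at most $\frac14$.
- The experiment does not use a key before disclosing it. So an accident has probability at most $2(N+1)C_*n\,e^{-k/(2C_*^2)}$, which is at most $\frac18$ if $C_1$ is large.
- By chi-square tail bounds and (2), $\mathbb{P}(\mathcal{E}^c)\le2C_*n\,e^{-d'/4}\le\frac18$.

With probability at least $\frac12$, none of these events occurs. In that case the experiment agrees with the actual run, and $(\hat x,\hat x)$ is $j$-regular for some $j$. By (L3) and (4), $\|\nabla f(\hat\theta)\|\ge3\varepsilon$. Hence some realization of the ingredients in $\mathcal{E}$ satisfies $\mathbb{E}\|\nabla f(\hat\theta)\|\ge\frac32\varepsilon$.

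Finally, $nM$ is of order $d^2\tau^2\omega^{2-2p}\mathcal{K}$. For the three choices of $(\tau,\omega)$, this is of order
$$d^2\mathcal{K},\qquad\frac{d^p\mathcal{K}}{\Lambda^{p-2}},\qquad\frac{d^{p+1}\mathcal{K}}{\Lambda^{p-1}},$$
which proves both theorems. □
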